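# Interval Universal Approximation for Every Non-Affine Lipschitz Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

The interval universal approximation (IUA) theorem of Wang, Albarghouthi, Prakriya and Jha provides neural networks whose interval bounds nearly match the range of a given continuous function on every input box. It assumes that the activation function is *squashable*. We ask which activations admit such a theorem, and at what depth.

First, we prove that IUA holds for a locally Lipschitz or monotone activation **if and only if the activation is not affine**. The regularity assumption is sharp in the Hölder scale. For every $\alpha<1$, IUA fails at all depths for some bounded, non-constant, $\alpha$-Hölder activation. This activation is squashable, so the earlier theorem needs a restriction.

Second, we show that a non-affine monotone activation either achieves IUA with three hidden layers or does not achieve it at any bounded depth. A doubling condition separates the two cases. For leaky ReLU, approximating all 1-Lipschitz functions on $[0,1]^m$ with tolerance $\delta$ takes depth $\Theta(m\log(1/\delta))$, even with unlimited width.

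## 1 Introduction

**Neural networks and approximation.** For pointwise approximation, the role of the activation is well understood. One hidden layer with a continuous activation is universal exactly when the activation is not a polynomial (Leshno et al., 1993). Deep networks are also universal for non-affine polynomials (Kidger and Lyons, 2020).

**Interval analysis of neural networks.** A common way to verify a network is to run it on a box of inputs in interval arithmetic. This is sound, but it forgets cancellation: on $[0,1]$, the expression $x-x$ evaluates to $[-1,1]$. The classical approximation proofs depend on cancellation, so they do not produce verifiable networks.

Baader et al. (2020) nevertheless built ReLU approximants whose interval bounds are nearly tight on every box. Wang et al. (2022) extended the construction to squashable activations, from which one can express a bounded monotone function exactly. That condition excludes activations as simple as $x^2$. Our first question is:

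> Which activation functions give interval universal approximation?

**A characterization.** Among locally Lipschitz or monotone activations, all but the affine ones do. The difficult case is a Lipschitz function that is monotone on no interval. Smoothing it by averaging does not suffice, because its oscillations survive in the interval bounds. We argue by rigidity instead. Failure of IUA imposes one inequality on the activation at every location and scale, and we show that the only locally Lipschitz solutions are affine.

**The cost in depth.** The known constructions use a constant number of layers. Our second question is:

> Does interval universality imply interval universality at bounded depth?

It does not. ReLU needs at most three hidden layers. With any fixed leak in $(0,1)$, the required depth grows linearly in the input dimension.

**Contributions.**

1. We prove that a locally Lipschitz or monotone activation is interval universal exactly when it is not affine. (Sections 3 and 4)
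2. We give Hölder activations, of every exponent below one, that are universal but not interval universal. (Theorem 5.1)
3. We characterize the monotone activations that achieve IUA at bounded depth. We also determine the optimal depth, up to a constant factor, for all non-affine bi-Lipschitz activations. (Theorem 5.2)

## 2 Activation Functions

**Neural networks.** We use the model of Wang et al. Fix an activation $t:\mathbb R\to\mathbb R$, always continuous or monotone.

**Definition 2.1 (Networks).** A network is an expression generated by
$$N::=c\ \mid\ x_i\ \mid\ N_1+N_2\ \mid\ c\cdot N_1\ \mid\ t(N_1),\qquad c\in\mathbb R.$$
Its *depth*, or number of hidden layers, is the largest number of nested occurrences of $t$. A *neuron* is a univariate network $a\,t(bx+c)+d$.

**Squashable and doubling activations.** Write $|I|$ for the length of a compact interval $I$, and $2I$ for the concentric interval of twice that length. Put $t^\#(I)=[\min_I t,\max_I t]$.

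**Definition 2.2 (Wang et al.).** The activation $t$ is *squashable* if some univariate network computes a nondecreasing function with distinct finite limits at $\pm\infty$.

**Definition 2.3.** The activation $t$ is *doubling* if there is $K$ such that $|t^\#(2I)|\le K|t^\#(I)|$ for all $I$.

**Example 2.4.** Leaky ReLU, $\max(x,ax)$ with $0<a<1$, is doubling. ReLU, sigmoid, softplus, $e^x$ and $\operatorname{arsinh}x$ are not. A discontinuous monotone function is never doubling: take short intervals $I$ beside a jump, with the jump in the interior of $2I$.

## 3 The Characterization Theorem

### 3.1 Interval Abstraction

Let $B=B_1\times\dots\times B_m$ be a box, possibly degenerate. The interval $N^\#(B)$ is computed recursively. A constant $c$ gives $[c,c]$, and $x_i$ gives $B_i$. Sums and scalar multiples act on intervals as on sets, and each occurrence of $t$ acts by $t^\#$.

The following facts hold by induction on $N$.

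- $N(B)\subseteq N^\#(B)$, with equality when $B$ is a point.
- $N^\#$ preserves inclusion of boxes.
- $(g\circ N)^\#=g^\#\circ N^\#$ for univariate $g$.
- If $t$ is continuous, $N^\#(B)$ depends continuously on $B$.

### 3.2 Statement of the Theorem

**Definition 3.1 (Interval approximation).** Let $X\subset\mathbb R^m$ be compact and $f:X\to\mathbb R$ continuous. A network $N$ *$\delta$-interval approximates* $f$ if, for every box $B\subseteq X$,
$$[l+\delta,u-\delta]\subseteq N^\#(B)\subseteq[l-\delta,u+\delta],\qquad [l,u]=f(B).\tag{1}$$
The activation is *interval universal* if such a network exists for all $m$, $X$, $f$ and $\delta>0$.

It suffices to prove the right inclusion for all boxes. Applying it to the points where $f$ attains $l$ and $u$ gives the left one.

> **Theorem 3.2 (Characterization).** Let $t$ be locally Lipschitz or monotone. Then $t$ is interval universal if and only if it is not affine.

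## 4 Proof of the Characterization Theorem

Affine activations give only affine networks, so necessity is clear. For sufficiency, we first show that a continuous activation which is not interval universal has a *barrier*. We then show that a barrier forces the activation to be affine.

### 4.1 Switches and Barriers

**Switches.** The following weak substitute for a step function is enough.

**Definition 4.1.** Let $0<\eta<1$, $0<\theta\le\frac12$ and $M\ge1$. An *$(\eta,\theta,M)$-switch* is a univariate network $h$ with
$$\begin{aligned}
h^\#([-M,M])&\subseteq(-\infty,1], & h^\#([0,M])&\subseteq[0,1],\\
h^\#([-M,\eta])&\subseteq(-\infty,\theta], & h^\#([1,M])&\subseteq[1-\theta,1].
\end{aligned}$$

**Proposition 4.2.** Suppose that for every $\theta$ there is $\eta(\theta)$ such that $(\eta(\theta),\theta,M)$-switches exist for all $M$. Then $t$ is interval universal, and the approximants consist of three successive stages of switches.

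The proof adapts the grid-and-slicing construction of Baader et al. and Wang et al. It is given in Appendix A.

**Barriers.** For $\rho,\rho'\in(0,1]$, say that a univariate network $g$ *lifts $\rho$ to $\rho'$* if
$$g^\#([-1,1])\subseteq[-1,1],\quad g^\#([\rho,1])\subseteq[\rho',1],\quad g^\#([-1,-\rho])\subseteq[-1,-\rho'].$$
Lifts compose. If $g$ lifts $1/(6M)$ to $1-\theta$, then
$$h(y)=\frac12+\frac12\,g\Big(\frac{y-2/3}{2M}\Big)\tag{2}$$
is a $(\frac13,\theta,M)$-switch, and $h^\#([-M,M])\subseteq[0,1]$.

Given $\rho\in(0,1)$, split each interval $H=[x-r,x+r]$ into
$$H_-=[x-r,x-\rho r],\qquad H_0=[x-\rho r,x+\rho r],\qquad H_+=[x+\rho r,x+r].$$

**Definition 4.3.** The number $\rho$ is a *barrier* if every univariate network $g$ and every $H$ satisfy
$$\min g^\#(H_+)-\max g^\#(H_-)\le\rho\,|g^\#(H)|.\tag{3}$$

**Lemma 4.4.** A continuous activation with no barrier is interval universal.

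*Proof.* Let $\rho\in(0,1)$, and let $g,H$ violate (3). The network
$$y\mapsto\frac{g(x+ry)-g(x-ry)}{|g^\#(H)|}$$
lifts $\rho$ to a larger number. By continuity, it lifts some number below $\rho$ to some number above $\rho$.

Fix $\rho_0\in(0,1)$, and let $\rho^*$ be the supremum of the numbers to which $\rho_0$ can be lifted. If $\rho^*<1$, apply the preceding paragraph at $\rho^*$ and compose. This lifts $\rho_0$ beyond $\rho^*$, a contradiction. Hence $\rho^*=1$, and (2) and Proposition 4.2 apply. ∎

### 4.2 Intervals of Monotonicity

The next lemma iterates an S-shaped map, as do Shin et al. (2025). We find such a map using the Schwarzian derivative, a standard tool of one-dimensional dynamics (de Melo and van Strien, 1993).

**Lemma 4.5.** Let $t$ be continuous, and monotone and non-constant on an open interval $U$. At least one of the following holds.

- **(a)** For all $\rho,\theta\in(0,\frac12]$, a network of depth $O_t(\log\frac1\rho+\log\frac1\theta)$ lifts $\rho$ to $1-\theta$. In particular, there is no barrier.
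- **(b)** On $U$, the function $t$ is $C^1$, $t'$ never vanishes, and $|t'|^{-1/2}$ is concave.

*Proof.* Assume that $t$ is nondecreasing on $U$. Let $T$ be its convolution with a smooth probability density supported in $[-\sigma,\sigma]$. Then $T$ is nondecreasing on $U_\sigma=\{x:[x-\sigma,x+\sigma]\subset U\}$.

*Case 1: for some $\sigma$ and $x_0\in U_\sigma$, we have $T'>0$ and $2T'T'''<3(T'')^2$ at $x_0$.* Put
$$g(x)=-T\Big(x_0-\frac{T(x)-T(x_0)}{T'(x_0)}\Big),\qquad S(y)=\frac{g(x_0+ry)-g(x_0-ry)}{g(x_0+r)-g(x_0-r)}.$$
At $x_0$, the chain rule gives $g'=T'>0$ and $g'''=2T'''-3(T'')^2/T'<0$. Fix $r$ so small that $S'>0$ and $S'''<0$ on $[-1,1]$, and all arguments of $T$ lie in $U_\sigma$.

The function $S$ is odd, hence strictly concave on $[0,1]$, and it fixes $0$ and $1$. So $S'(0)>1>S'(1)$, and for some $c>0$,
$$S(y)\ge y+cy(1-y)\qquad(0\le y\le1).$$
Thus $O(\log\frac1\rho+\log\frac1\theta)$ iterations of $S$ take $\rho$ above $1-\theta/2$.

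Now replace $T$ by a Riemann sum $\sum_jc_jt(x-s_j)$, with $c_j\ge0$ and $|s_j|\le\sigma$. Keep the constants $T(x_0)$ and $T'(x_0)$, and recompute the denominator of $S$. For fine sums, this gives an odd, nondecreasing network $\tilde S$ of depth two with $\tilde S(1)=1$, uniformly close to $S$. In every addition the summands are monotone in the same direction. Therefore $\tilde S^\#([p,q])=[\tilde S(p),\tilde S(q)]$ for $[p,q]\subseteq[-1,1]$. Iterating a sufficiently accurate $\tilde S$ proves (a).

*Case 2: otherwise.* Wherever $T'>0$ in $U_\sigma$, the function $u_\sigma=(T')^{-1/2}$ satisfies
$$u_\sigma''=-\tfrac14(T')^{-5/2}\big(2T'T'''-3(T'')^2\big)\le0.$$
A concave function cannot tend to $+\infty$ at a finite endpoint. So a component of $\{T'>0\}$ cannot end inside $U_\sigma$. For small $\sigma$, it follows that $u_\sigma$ is positive and concave on all of $U_\sigma$.

Take $[p,q]\subset U$ with $t(p)<t(q)$. Positivity and concavity on a larger interval bound $\max u_\sigma/\min u_\sigma$ on $[p,q]$, uniformly for small $\sigma$. Also $\int_p^qu_\sigma^{-2}\to t(q)-t(p)$ as $\sigma\to0$. Hence the $u_\sigma$ are locally bounded above and away from zero. By concavity, a subsequence converges locally uniformly to a positive concave function $u$. Then $t'=u^{-2}$, which proves (b). ∎

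### 4.3 A Barrier Forces Monotonicity

In this subsection $t$ is continuous and $\rho$ is a barrier. Interval analysis is exact on a neuron $\varphi$, so (3) reads
$$\min\varphi(H_+)-\max\varphi(H_-)\le\rho\,|\varphi(H)|.\tag{4}$$
Neurons are closed under affine changes of input and output. The next two lemmas therefore apply at every location and scale, and in either orientation.

**Lemma 4.6 (Interior regularity).** There is $\gamma=\gamma(\rho)\in(0,1)$ with the following property. If a neuron $\varphi$ is 1-Lipschitz on $[-1,1]$ and $\varphi(1)-\varphi(-1)\ge2(1-\gamma)$, then $\varphi$ is strictly increasing on $[-\frac14,\frac14]$.

The idea is that (4) makes $1-\varphi'$ almost concave after smoothing. A nonnegative concave function with small average is small everywhere. We show that the errors in this argument are summable over scales.

*Proof.* Let $v=1-\varphi'\in[0,2]$ and $\nu(E)=\int_Ev$, so that $\nu([-1,1])\le2\gamma$. Constants $C$ depend only on $\rho$. We will choose $A\ge512$ large, and then $\gamma\le1/(2A^2)$ small.

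**Step 1: Choose a descent.** Call $[p,q]\subseteq[-1,1]$ a *descent* if $\varphi(q)\le\varphi(p)$. Every descent $Q$ has $|Q|\le\nu(Q)\le2\gamma$.

Suppose that $[-\frac14,\frac14]$ contains a descent of positive length, with midpoint $z_0$. Over the compact set of all descents, including single points, maximize
$$\sqrt{|Q|}-|\operatorname{mid}(Q)-z_0|.$$
The maximum is positive. So a maximizer $Q$ has length $\beta>0$ and a midpoint $z$ with $|z-z_0|\le\sqrt{2\gamma}\le\frac14$.

Translate $z$ to $0$, and redefine $v$ to be zero outside $[-\frac12,\frac12]$. By maximality, for $s\le\frac12$ every descent in $[-s,s]$ has length at most
$$(\sqrt\beta+s)^2\le b(s):=2\beta+2s^2.$$

**Step 2: Almost concavity.** Fix $0<r<s\le\frac12$, and put
$$E(y)=\nu\big([y-b(s),y+b(s)]\cap[-s,s]\big).$$
Let $[p,q]\subseteq[-s,s]$, and let $y$ maximize $\varphi$ on $[p,q]$. Then $[y,q]$ is a descent, so $\varphi(y)-\varphi(q)\le\nu([y,q])\le E(q)$. Likewise, $\min_{[p,q]}\varphi\ge\varphi(p)-E(p)$.

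Substitute these bounds into (4), for $H=[x-r,x+r]\subseteq[-s,s]$. This gives
$$\rho\,\nu(H)-\nu(H_0)\le E(x-r)+E(x-\rho r)+E(x+\rho r)+E(x+r).$$

Let $\chi$ be the probability density proportional to $\rho(1-|y|)_+^2-(\rho-|y|)_+^2$. It is $C^1$ and positive on $(-1,1)$. Its second derivative is a positive multiple of $\rho\mathbf 1_{[-1,1]}-\mathbf 1_{[-\rho,\rho]}$. Put $\chi_r(y)=\chi(y/r)/r$. Then $(\chi_r*v)''(x)$ is the same multiple of $r^{-3}(\rho\,\nu(H)-\nu(H_0))$. Since $\int_{\mathbb R}E=2b(s)\nu([-s,s])$, we obtain
$$\int_{|x|\le s-r}\big((\chi_r*v)''\big)_+\le Cr^{-3}\,b(s)\,\nu([-s,s]).\tag{5}$$

**Step 3: Averages at different scales.** Put $r_j=4^jA\beta$. Let $J$ be the last index with $r_J\le1/A$. It exists because $\beta\le A^{-2}$, and $r_J>1/(4A)$. For $0\le j\le J$, define
$$v_j=\chi_{r_j}*\dots*\chi_{r_0}*v,\qquad \Phi=\sup_{r_0\le s\le1/2}\frac{\nu([-s,s])}{s}.$$
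Since $Q\subseteq[-r_0,r_0]$, we have $1/A\le\Phi\le4$.

The kernels with index below $j$ convolve to a probability measure on $[-r_j/3,r_j/3]$. Hence the kernel defining $v_j$ is supported in $[-2r_j,2r_j]$, is at most $C/r_j$, and is at least $1/(Cr_j)$ on $[-r_j/3,r_j/3]$. It follows that
$$v_j(0)\le C\Phi,\qquad v_J(0)\le CA\gamma,\qquad \Phi\le C\max_jv_j(0)+CA\gamma.\tag{6}$$
For the last bound, radii $s\le r_J/3$ are handled by the least $j$ with $r_j/3\ge s$. Larger radii are handled by the total mass $2\gamma$.

**Step 4: Compare consecutive scales.** Fix $j<J$, and put
$$\omega_j=\beta/r_j+r_j\le2/A,\qquad\lambda=\omega_j^{-1/4}\ge4,\qquad\ell=\lambda r_j\le r_j^{3/4}\le\tfrac14.$$
Apply (5) with $r=r_j$ and $s=2\ell$, and convolve with the earlier kernels. We get
$$\Gamma:=\int_{-\ell}^{\ell}(v_j'')_+\le Cr_j^{-3}(\beta+\ell^2)\,\ell\,\Phi.$$
For $0\le y\le\ell$, linear interpolation with remainder gives
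$$v_j(y)=\Big(1-\frac y\ell\Big)v_j(0)+\frac y\ell v_j(\ell)-\int_0^\ell\min(y,w)\Big(1-\frac{\max(y,w)}\ell\Big)v_j''(w)\,dw.$$
Since $v_j\ge0$, this identity and its mirror image imply
$$v_j(y)\ge v_j(0)-|y|\big(v_j(0)/\ell+\Gamma\big)\qquad(|y|\le\ell).$$
The number $v_{j+1}(0)$ is an average of $v_j$ over $|y|\le4r_j\le\ell$. Therefore
$$v_j(0)-v_{j+1}(0)\le C\Phi\Big(\frac1\lambda+\frac{\lambda\beta}{r_j}+\lambda^3r_j\Big)\le C\Phi\,\omega_j^{1/4}.$$

**Step 5: Sum.** Summing two geometric series gives $\sum_j\omega_j^{1/4}\le CA^{-1/4}$. Step 4 and (6) now yield
$$\Phi\le CA^{-1/4}\Phi+CA\gamma.$$
Choose $A$ so that $CA^{-1/4}\le\frac12$. Then $1/A\le\Phi\le2CA\gamma$, which is false for small $\gamma$. ∎

**Lemma 4.7 (Boundary regularity).** Put $\gamma'=\gamma\rho(1-\rho)/4$. Suppose that a neuron $\varphi$ is 1-Lipschitz near $0$, and $\varphi'\ge1-\gamma'$ on an open interval with endpoint $0$. Then $\varphi$ is increasing on a neighborhood of $0$.

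*Proof.* We may assume that $\varphi(0)=0$. Replacing $\varphi(x)$ by $-\varphi(-x)$ if necessary, we may also assume that the interval lies to the left of $0$.

For small $r$, put $w=(1-\rho)r/2$ and $H=[w-2r,w]$, so that $H_+=[-w,w]$. Then
$$\min\varphi(H_+)\ge-w,\qquad\max\varphi(H_-)\le-(1-\gamma')(w+2\rho r).$$
By (4), $|\varphi(H)|\ge2r-2\gamma'r/\rho=2r-\gamma w$. Also $\min\varphi(H)\ge w-2r$. So $\varphi(y)\ge(1-\gamma)w$ for some $y\in H$, and necessarily $0<y\le w$. Thus $\varphi(y)-\varphi(-y)\ge2(1-\gamma)y$, and Lemma 4.6 applies on $[-y,y]$. ∎

### 4.4 Completing the Proof

**Locally Lipschitz activations.** By Lemma 4.4, it suffices to show that a locally Lipschitz $t$ with a barrier is affine.

Let $\Omega$ be the open set of points near which $t$ is monotone. By Lemma 4.5, near each such point $t$ is either constant or $C^1$ with nonzero derivative. By connectedness, on each component of $\Omega$ it is either constant or strictly monotone. In the second case Lemma 4.5(b) holds on the component, and in particular $|t'|$ is convex there.

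Let $\lambda(x)$ be the limit, as $r\to0$, of the Lipschitz constant of $t$ on $[x-r,x+r]$. We claim that
$$\lambda(x_0)=0\qquad\text{for every }x_0\notin\Omega.\tag{7}$$

Suppose not. Choose a bounded open interval $U\ni x_0$ and numbers $\Lambda,\mu$ such that $t$ is $\Lambda$-Lipschitz on $U$ and
$$(1-\gamma')\Lambda<\mu<\lambda(x_0).$$
There are points of differentiability $y_k\to x_0$ in $U\setminus\{x_0\}$ with $|t'(y_k)|>\mu$. After reflecting and passing to a subsequence, $y_k<x_0$. Lemma 4.6 shows that $y_k\in\Omega$. Let $(p_k,q_k)$ be its component in $\Omega\cap U$. Then $q_k\le x_0$, so $q_k\in U\setminus\Omega$.

By convexity, $|t'|>\mu$ throughout $(p_k,y_k]$ or throughout $[y_k,q_k)$. By Lemma 4.7, the second possibility would put $q_k$ in $\Omega$. So the first holds, and the same lemma forces $p_k$ to be the left endpoint of $U$.

All these components therefore coincide, and their right endpoint is $x_0$. The convex function $|t'|$ has a left limit at $x_0$, which is at least $\mu$. Lemma 4.7 now gives $x_0\in\Omega$. This contradiction proves (7).

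If $t$ is not constant, (7) implies that Lemma 4.5(b) holds on some component $V$ of $\Omega$. At a finite endpoint of $V$, (7) would give $|t'|^{-1/2}\to\infty$, contradicting concavity. Hence $V=\mathbb R$. A positive concave function on $\mathbb R$ is constant, so $t$ is affine.

**Monotone activations.** Let $t$ be monotone and not affine. If $t$ is continuous, Lemma 4.5(b) is impossible for $U=\mathbb R$. So (a) holds, and Lemma 4.4 applies.

If $t$ has a jump at $x_0$, consider the nondecreasing neuron
$$h(y)=\frac{t(x_0+s(y-\frac12))-t(x_0-\frac s2)}{t(x_0+s(M-\frac12))-t(x_0-\frac s2)}.$$
It has $h(0)=0$ and $h(M)=1$. As $s\downarrow0$, we have $h(\frac13)\to0$ and $h(1)\to1$. So $h$ is a $(\frac13,\theta,M)$-switch for small $s$, and Proposition 4.2 applies. This proves Theorem 3.2. ∎

## 5 Limits of Interval Approximation

### 5.1 Regularity

> **Theorem 5.1.** For every $\alpha\in(0,1)$, there is a bounded, squashable, $\alpha$-Hölder activation that is not interval universal, even for $m=1$.

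This activation is not a polynomial, so it is pointwise universal with one hidden layer.

**Remark.** Theorem 5.1 contradicts the literal statement of Theorem 3.7 of Wang et al. Their proof replaces $t$ by the bounded monotone function in Definition 2.2. That step is valid when interval analysis is exact on the network computing this function, which is the case for every activation they list. It can fail when the network relies on cancellation.

### 5.2 Depth

Let $D_t(m,\delta)$ be the least depth that suffices to $\delta$-interval approximate every $f:[0,1]^m\to\mathbb R$ that is 1-Lipschitz in the $\ell_\infty$ norm. Width and weights are unrestricted.

> **Theorem 5.2 (Depth dichotomy).** Let $t$ be monotone and not affine.
>
> 1. If $t$ is not doubling, depth three suffices for every continuous function on a compact domain and every tolerance.
> 2. If $t$ is doubling, then $c\log\log(1/\delta)\le D_t(m,\delta)\le Cm\log(1/\delta)$.
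> 3. If $t$ is bi-Lipschitz, then $cm\log(1/\delta)\le D_t(m,\delta)\le Cm\log(1/\delta)$.
>
> These bounds hold for all $m\ge1$ and $\delta\le\delta_0$, where $c,C,\delta_0>0$ depend only on $t$.

Example 6.2 shows that the dependence on $\delta$ in the lower bound of (2) is attained.

Statement (1) extends to GELU, SiLU and Mish. For these, $t(sx)/s\to\mathrm{ReLU}(x)$ locally uniformly as $s\to\infty$. After substituting these neurons into a ReLU network, the interval bounds converge uniformly over the boxes in a cube.

## 6 Proofs of the Limits

### 6.1 Proof of Theorem 5.1

Choose an even integer $q$ with $q^{1-\alpha}\ge5$. We perturb a classical Takagi–Landsberg function:
$$t(x)=\tfrac14\tanh x+\sum_{k\ge0}q^{-\alpha k}\operatorname{dist}(q^kx,\mathbb Z).$$
The series is even. So $t(x)-t(-x)=\frac12\tanh x$, and $t$ is squashable.

Between $x$ and $y$, the $k$th term changes by at most $q^{-\alpha k}\min(1,q^k|x-y|)$. Summing gives
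$$|t(x)-t(y)|\le C\min(1,|x-y|)^\alpha.\tag{8}$$

Given a nondegenerate interval $I$, take the least $k\ge0$ with $q^{-k}\le|I|$. Then $I$ contains two consecutive multiples of $q^{-k}/2$. At both points, all terms after the $k$th vanish. Between them, the $k$th term changes by $q^{-\alpha k}/2$. The earlier terms together change by at most $q^{-\alpha k}/8$, and so does $\frac14\tanh$. Hence
$$|t^\#(I)|\ge\frac{q^{-\alpha k}}4\ge\frac{\min(1,|I|)^\alpha}{4q}.\tag{9}$$

Choose $K\ge1$ with $K^{1-\alpha}\ge4qC$, and let $B=[0,\frac13]$ and $B'=[\frac23,1]$. We claim that every network satisfies
$$\operatorname{dist}\big(N^\#(B),N^\#(B')\big)\le K\,|N^\#(B)|.\tag{10}$$
This holds for constants and for $x$. Scalar multiplication preserves it. So does addition, because distances are subadditive and lengths add. Finally, if $\operatorname{dist}(I,I')\le K|I|$, then (8) and (9) give
$$\operatorname{dist}\big(t^\#(I),t^\#(I')\big)\le CK^\alpha\min(1,|I|)^\alpha\le K\,|t^\#(I)|.$$
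This proves (10).

Take a continuous $f$ equal to $0$ on $B$ and $1$ on $B'$. By (1) and (10), a $\delta$-interval approximant requires $1-2\delta\le2K\delta$. None exists for $\delta<1/(2K+2)$. ∎

### 6.2 Non-Doubling Activations

Statement (1) of Theorem 5.2 follows from Proposition 4.2 and the next lemma.

**Lemma 6.1.** Let $t$ be monotone and not doubling. For every $\theta$ there is $\eta$ such that, for every $M$, some neuron is an $(\eta,\theta,M)$-switch.

*Proof.* Section 4.4 covers discontinuous $t$, so assume that $t$ is continuous and nondecreasing. Put $q=\lceil2/\theta\rceil$, $\eta=1/(4q^2)$ and $n=\lceil2M\rceil$.

Choose $I$ with $|t^\#(2I)|>(2q^n+1)|t^\#(I)|$. On one side of $I$, the increase of $t$ within $2I$ exceeds $q^n|t^\#(I)|$. Replacing $t(x)$ by $-t(-x)$ if necessary, assume it is the left side. Write $I=[x,x+r]$ and $F(y)=t(x+r)-t(y)$. Then $F$ is nonincreasing, and
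$$F_0:=q^{-n}F(x-r)>F(x)\ge0.$$

Let $y_k$ be the largest $y\le x$ with $F(y)=q^kF_0$, or $-\infty$ if there is none. Put $s_k=y_{k-1}-y_k$ whenever $y_{k-1}$ is finite. Since $y_n\ge x-r$, some $k\in\{1,\dots,n\}$ has $s_k\le r/n$.

Starting there, increase $k$ as long as $s_{k+1}<s_k/2$. This process stops, since otherwise the $y_k$ would stay bounded while $F(y_k)\to\infty$. We obtain $k$ with
$$s_k\le r/n,\qquad s_{k+1}\ge s_k/2.$$

Put $d=F(y_k)$ and $s=2s_k$. On $[y_k-s_k/2,y_k]$ we have $d\le F\le qd$. Divide this interval into $q^2$ equal parts. On one part $[p,p+\eta s]$, the function $F$ drops by at most $d/q$. Moreover, $p+s\ge y_{k-1}$ and $p+Ms\le x+r$, so
$$0\le F(p+Ms)\le F(p+s)\le d/q.$$
The neuron
$$h(y)=\frac{F(p)-F(p+sy)}{F(p)-F(p+Ms)}$$
is nondecreasing, and its denominator is at least $d/2$. Thus $h(0)=0$, $h(\eta)\le\theta$, $h(1)\ge1-\theta$ and $h(M)=1$. ∎

### 6.3 Doubling Activations

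**Upper bound in (2) and (3).** Here $t$ is continuous and not affine, so Lemma 4.5(a) holds. Use the switches of Eq. (2) in Appendix A. For a 1-Lipschitz target, we may take $n=K=\lceil3/\delta\rceil$, all $\eta_i=\frac13$, and $M_2=4m$. Every $M_i$ and $1/\theta_i$ is then at most $Z=6(n+1)^{2m}$. Each switch has depth $O(\log Z)=O(m\log(1/\delta))$.

**Lower bound in (2).** Let $2^p$ be a doubling constant, with $p\ge1$. Suppose $I\subseteq I'$ and $|I'|\le A|I|$, where $A\ge2$. Doubling $I$ a total of $\lceil\log_2 2A\rceil$ times covers $I'$. Hence
$$|t^\#(I')|\le(4A)^p|t^\#(I)|\le A^{3p}|t^\#(I)|.$$
Let $B'=[0,1]^m$, and let $B$ be its half with $x_1\le\frac12$. By induction, every network of depth at most $L$ satisfies
$$|N^\#(B')|\le2^{(3p)^L}|N^\#(B)|.$$
For the target $f(x)=\max(0,x_1-\frac12)$, this gives $\frac12-2\delta\le2\delta\cdot2^{(3p)^L}$. The lower bound follows. ∎

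**Example 6.2.** Let $t(x)=x^3$ on $[-1,1]$ and $t(x)=\sqrt[3]x$ elsewhere. To see that $t$ is doubling, let $|I|=s$. If the center of $I$ is at least $2s$ from $0$, then $t'$ varies by a bounded factor on $2I$. Otherwise, both $|t^\#(I)|$ and $|t^\#(2I)|$ are comparable to $t(s)$.

The increasing neurons $t(ax)/t(a)$ fix $\pm1$ and tend to $\sqrt[3]x$ as $a\to\infty$. So $O(\log\log Z)$ of them lift $1/(6Z)$ to $0.98$. In the coordinate $y=(1+x)/2$, now iterate the two-neuron map $1-(1-y^3)^3$. It sends points within $\theta\le0.01$ of an endpoint of $[0,1]$ to within $27\theta^3\le\theta^2$ of that endpoint. Interval analysis is exact on chains of neurons. Therefore
$$D_t(m,\delta)=O(\log\log Z)=O(\log m+\log\log(1/\delta)).$$

### 6.4 Bi-Lipschitz Activations

The lower bound in Theorem 5.2(3) follows from the next proposition. It does not assume monotonicity, so it also covers $t(x)=|x|$.

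**Proposition 6.3.** Suppose $a|I|\le|t^\#(I)|\le b|I|$ for all $I$, where $a>0$, and put $\kappa=b/a$. There is an absolute constant $C$ such that, for $\delta\le\frac18$,
$$D_t(m,\delta)\ge\frac{\frac m3\log\frac1{4\delta}-C}{\log(2\kappa)}.$$

We show that a short output interval on the whole cube limits the Rademacher complexity. For points $p_1,\dots,p_n$ and independent uniform signs $\sigma_j$, this complexity is
$$R(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_j\sigma_jg(p_j).$$
We use two standard facts.

- **Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $\psi$ is 1-Lipschitz, then $R(\psi\circ\mathcal F)\le R(\mathcal F)$.
- **Finite unions.** For $k$ classes of $[-1,1]$-valued functions, $R(\bigcup_i\mathcal F_i)\le\max_iR(\mathcal F_i)+\sqrt{2\log k/n}$. This follows from the bounded-differences estimate $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/(2n)}$ for each supremum $Y$ (McDiarmid, 1989).

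*Proof.* Use a grid of spacing $4\delta$ in $[0,1]^m$, with $n\ge(4\delta)^{-m}\ge2^m$ points. Put $w(N)=|N^\#([0,1]^m)|$ and
$$\mathcal F_L=\{N-N(0):\ N\text{ has depth at most }L,\ w(N)\le1\}.$$
These functions take values in $[-1,1]$ on the cube. Let $\Psi$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at $0$.

**Removing one layer.** Let $N$ have depth at most $L$, where $L\ge1$. Without collecting like terms, expand $N=c+\sum_kc_ke_k$. Each $e_k$ is a coordinate or has the form $t(N_k)$, with $N_k$ of depth at most $L-1$. Then
$$w(N)=\sum_k|c_k|\,w(e_k).$$
Terms with $w(e_k)=0$ are constant on the cube. For any other term $e_k=t(N_k)$,
$$\frac{e_k-e_k(0)}{w(e_k)}=\kappa\,\psi\Big(\frac{N_k-N_k(0)}{w(N_k)}\Big),\qquad\psi(y)=\frac{t(N_k(0)+w(N_k)y)-t(N_k(0))}{\kappa\,w(e_k)}.$$
Here $\psi\in\Psi$, because $t$ is $b$-Lipschitz and $w(e_k)\ge a\,w(N_k)$. Coordinates have the same form, with $\psi(y)=y/\kappa$. Since $\Psi$ is symmetric,
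$$\mathcal F_L\subseteq\kappa\operatorname{conv}(\Psi\circ\mathcal F_{L-1}).$$

Every member of $\Psi$ is within $2\varepsilon$ of a member with slope $\pm1$ on each cell of the grid $\varepsilon\mathbb Z$. There are $2^{O(1/\varepsilon)}$ of these. Take $\varepsilon=n^{-1/3}$. Convex hulls do not change $R$, so the two facts give
$$R(\mathcal F_L)\le\kappa\big(R(\mathcal F_{L-1})+Cn^{-1/3}\big).$$
Also $\mathcal F_0\subseteq\operatorname{conv}\{\pm x_i\}$, so $R(\mathcal F_0)\le\sqrt{2\log(2m)/n}\le Cn^{-1/3}$. Consequently,
$$R(\mathcal F_L)\le C(2\kappa)^Ln^{-1/3}.\tag{11}$$

**Fitting signs.** Suppose that depth $L$ suffices. For each sign pattern, the values $f(p_j)=2\delta\sigma_j$ extend to a 1-Lipschitz function with $|f|\le2\delta$. Its approximant satisfies
$$w(N)\le6\delta,\qquad|N(0)|\le3\delta,\qquad\sigma_jN(p_j)\ge\delta.$$
Thus $(N-N(0))/(6\delta)\in\mathcal F_L$, and
$$R(\mathcal F_L)\ge\frac16-\frac12\,\mathbb E\Big|\frac1n\sum_j\sigma_j\Big|\ge\frac16-\frac1{2\sqrt n}.$$
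With (11), this gives $(2\kappa)^L\ge c\,n^{1/3}\ge c(4\delta)^{-m/3}$ for an absolute $c>0$. ∎

## 7 Provably Robust Neural Networks

As in the earlier work, interval universality yields classifiers whose robustness can be proved by interval analysis.

**Corollary 7.1.** Let $t$ be non-affine and either locally Lipschitz or monotone. Let $X_0,X_1\subset\mathbb R^m$ be disjoint compact sets. Some network satisfies $N^\#(B)\subset(-\infty,\frac12)$ for every box $B\subseteq X_0$, and $N^\#(B)\subset(\frac12,\infty)$ for every box $B\subseteq X_1$.

*Proof.* The indicator of $X_1$ is continuous on $X_0\cup X_1$. Apply Theorem 3.2 with $\delta=\frac13$. ∎

For a finite data set, take $X_i$ to be the union of the $\ell_\infty$ perturbation balls of the points labeled $i$.

## 8 Related Work

**Interval universal approximation.** The grid and slicing ideas are due to Baader et al. (2020). The gate construction that we adapt is due to Wang et al. (2022), who use three hidden layers for sigmoidal activations and six for ReLU. Mirman et al. (2021) rule out one hidden layer, as well as complete interval certification, for ReLU. Baader et al. (2024) study ReLU networks under other convex relaxations. Hwang et al. (2025) prove an IUA theorem for floating-point networks. In their model, rounding makes even the identity activation universal.

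**Approximating step functions.** The closest positive result for other real activations is due to Shin et al. (2025), in a study of $L^p$ approximation. They approximate steps by width-one networks for non-affine analytic activations and for certain activations with a corner, including leaky ReLU. Interval analysis is exact on such networks, so their result yields IUA for those classes through Proposition 4.2. Their construction needs an interval on which the activation is monotone. Theorem 3.2 does not.

**Depth.** Mikulincer and Reichman (2022) and Sartor et al. (2025) give three-hidden-layer constructions for monotone networks. The latter use activations that saturate on one side, an idea that our one-sided switches share. For increasing homeomorphisms, doubling is the quasisymmetry condition of Beurling and Ahlfors (1956).

Layerwise Rademacher estimates go back to Bartlett and Mendelson (2002). Jiao et al. (2023) use such estimates for approximation lower bounds under norm constraints. In Proposition 6.3 the weights are unconstrained, and the interval bound supplies the norm.

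## 9 Conclusion

For locally Lipschitz or monotone activations, being affine is the only obstruction to interval universal approximation. Below Lipschitz regularity, pointwise and interval universality differ. For monotone activations, doubling determines whether bounded depth suffices. We leave open a criterion for arbitrary continuous activations, and depth bounds for general non-monotone Lipschitz activations.

## Appendix A: Proof of Proposition 4.2

Extend $f$ continuously to a cube containing $X$. Affine changes of single coordinates are exact in interval arithmetic. So we may assume that $X=[0,1]^m$ and $\min f=0$.

**Choice of parameters.** Put $\tau=\delta/3$, and choose an integer $K\ge1$ with $K\tau\ge\max f$. Choose an integer $n$ such that $\|x-y\|_\infty\le1/n$ implies $|f(x)-f(y)|\le\tau$. Let $\mathcal G$ be the set of boxes with vertices in $\{0,\frac1n,\dots,1\}^m$, so that $|\mathcal G|\le(n+1)^{2m}$. Writing $\eta_i=\eta(\theta_i)$, define in order
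$$\theta_3=\frac1{K+1},\qquad\theta_2=\frac{\eta_3}{2|\mathcal G|},\qquad\theta_1=\frac{\eta_2}{4m}.$$
Below, $h_i$ is an $(\eta_i,\theta_i,M_i)$-switch.

**Box indicators.** Let $M_1=n+1$. For $G=\prod_i[a_i,b_i]\in\mathcal G$, put
$$Y_G(x)=2\sum_{i=1}^m\Big(2-h_1\big(1+n(x_i-a_i)\big)-h_1\big(1+n(b_i-x_i)\big)\Big).$$
For every box $B\subseteq X$, the switch properties give the following.

- $Y_G^\#(B)\subseteq[0,\infty)$.
- If $B\subseteq G$, all arguments of $h_1$ are at least $1$. So $Y_G^\#(B)\subseteq[0,\eta_2]$.
- If $\operatorname{dist}_\infty(B,G)\ge1/n$, one argument is nonpositive throughout $B$. So $Y_G^\#(B)\subseteq[1,\infty)$.

Choose $M_2\ge1$ to bound all the intervals $Y_G^\#(X)$, and set $N_G=1-h_2(Y_G)$. In the three cases above, $N_G^\#(B)$ lies in $[0,1]$, $[\frac12,1]$ and $[0,\theta_2]$, respectively.

**Slices.** Let $M_3=2|\mathcal G|$ and $\mathcal G_k=\{G\in\mathcal G:\min_Gf\ge k\tau\}$. Define
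$$N_k=h_3\Big(2\sum_{G\in\mathcal G_k}N_G\Big),\qquad N=\tau\sum_{k=1}^KN_k.$$
Fix a box $B\subseteq X$ with $f(B)=[l,u]$. We always have $N_k^\#(B)\subseteq[0,1]$.

If $k\tau\le l-\tau$, the smallest grid box containing $B$ belongs to $\mathcal G_k$. The input interval of $h_3$ then lies in $[1,M_3]$, so $N_k^\#(B)\subseteq[1-\theta_3,1]$. At least $l/\tau-2$ indices are of this kind.

If $k\tau>u+\tau$, every $G\in\mathcal G_k$ is at distance more than $1/n$ from $B$. The input interval of $h_3$ then lies in $[0,\eta_3]$, so $N_k^\#(B)\subseteq[0,\theta_3]$. All but at most $u/\tau+1$ indices are of this kind.

Since $K\theta_3\le1$, summing gives
$$N^\#(B)\subseteq[l-3\tau,u+2\tau]\subseteq[l-\delta,u+\delta].$$
This is the right inclusion in (1), which suffices. ∎
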